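\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sfp}{\mathsf{p}}
\newcommand{\Cp}{C_{\mathrm{path}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Sharp dimension bounds for attractors of\\
finite-state actor-critic mean dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
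\maketitle

\begin{abstract}
A population that responds to a learning algorithm stores information about
past policies and feeds it back to the learner. We ask how many degrees of
freedom this loop can sustain. For the actor-critic mean dynamics of Prytula,
in which the population follows a controlled Markov chain, we bound the
box-counting dimension of the global attractor independently of the number of
states. If $T$ is the pathwise mixing time on the learner's clock and $\kappa$
is the Lipschitz constant of the generator divided by the mixing rate, the
dimension is $O(1+T+(T\kappa)^{2/3})$. For a learner with at least two actor
parameters and a large enough fixed bound on rewards and features, this order
is attained for all $T>0$ and $\kappa\geq1$. The upper bound comes from a
randomized encoding of trajectories and does not require a differentiable
generator. If pathwise mixing is weakened to uniform mixing under each fixed
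policy, no bound independent of the number of states exists.
\end{abstract}

\section{Introduction}

A recommender with a handful of tunable parameters may serve a population
divided into millions of segments. Every segment is affected by past
recommendations, and every segment contributes to the next update. The
population is thus a memory of the policy, with a very large nominal capacity.
This is the stateful form of performative feedback \cite{PZMH,BHK}. We ask how
much of that capacity the closed loop can use in the long run.

Prytula \cite{P} describes the loop by an actor parameter $\theta\in\R^d$, a
critic state $w\in\R^m$, and a law $\mu$ on $N$ states that obeys
$\delta\dot\mu=Q_\theta^*\mu$. That paper constructs a compact global attractor
$\cA_\delta$ and studies the limit $\delta\to0$. It does not estimate the
dimension of $\cA_\delta$, and the obvious bound is $d+m+N-1$. Its hypotheses,
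however, are stated in the $\ell^1$-norm, with constants that need not grow
with $N$. They supply a Lipschitz constant $L_Q$ for the generator and a rate
$\gamma$ of mixing along arbitrary policy paths, and hence two numbers,
\[
T:=\delta/\gamma,\qquad \kappa:=L_Q/\gamma .
\]
The first measures how long the population remembers, and the second how
strongly it responds.

We prove three results. First,
\[
\dim_B\cA_\delta\leq C\bigl(1+T+(T\kappa)^{2/3}\bigr),
\]
where $C$ depends on the learner and the mixing prefactor but not on $N$.
Second, both growing terms are necessary, which determines the worst-case
dimension up to a constant factor when $d\geq2$ and $\kappa\geq1$. The term
$(T\kappa)^{2/3}$ is attained by the unstable manifold of an equilibrium, and
the term $T$ by that of a periodic orbit. Third, the pathwise hypothesis cannot
be replaced by the frozen mixing hypothesis of \cite{P}. With $\delta$, $L_Q$
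and the frozen mixing constants all fixed, the dimension can be arbitrarily
large.

The exponent $2/3$ has a simple heuristic explanation. Suppose an observer is
told the learner's state to accuracy $\epsilon$, $D$ times per mixing time, and
simulates the population. Errors of size $\epsilon$ can shift the learner's
velocity by order $T\kappa\epsilon$, so a worst-case estimate needs
$D\gtrsim T\kappa$. If the $D$ errors have mean zero, the shift is only of
order $T\kappa\epsilon/\sqrt D$, and $D^{3/2}\gtrsim T\kappa$ suffices. The
proof arranges this cancellation although the generator is only Lipschitz and
the errors do not cancel in the $\ell^1$-norm.

Eliminating $\mu$ gives an equation with memory, so the closest earlier work
concerns delay equations. Finite dimensionality goes back to Mallet-Paret
\cite{MP}, and Farmer \cite{F} observed numerically that dimension can grow in
proportion to the delay. Anikushin \cite{A} obtained effective bounds for
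smooth equations with discrete delays by adapting the volume-contraction method
\cite{Temam} to suitable Hilbert metrics. Hu and Caraballo \cite{HC} give
Banach-space bounds in terms of exponential dichotomy constants. Here the
feedback is distributed over the past and need not be differentiable, and we
determine the dependence on its strength as well as its duration. We know of no
earlier occurrence of the $2/3$ law in this setting.

Several tools are borrowed. The upper bound combines quantized observers
\cite{LM}, Maurey's empirical method \cite{Pis}, and randomized multilevel
debiasing \cite{RG}. The lower bounds use unstable manifolds \cite{BV} and the
representation of a delay by a chain of compartments \cite{Mac}. Turaev and
Zelik \cite{TZ} showed, for damped wave equations, how strong expansion along
an orbit can destabilize many weakly damped modes; our periodic example rests
on the same principle. The last example uses a moving trap, a device familiar
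from random walks on changing graphs \cite{AKL}.

\section{Model}

Fix integers $d,m\geq1$, $K\geq2$ and positive numbers $R,\tau,\lambda_c,B$.
We call these the \emph{learner constants}. The number $N$ of states is
arbitrary. For each state $i$ and each of the $K$ actions $a$, take a reward
$r_{i,a}\in\R$ and features $\psi_{i,a}\in\R^d$, $\varphi_{i,a}\in\R^m$, all of
Euclidean norm at most $B$. Let $\Theta:=[-R,R]^d$, let $\Delta_N$ be the
probability simplex, and let $\cZ\subset\R^N$ be the subspace of vectors with
sum zero. With the softmax policy
$\pi_\theta(a\mid i)\propto\exp(\psi_{i,a}\cdot\theta/\tau)$, the system of
\cite{P} is
\begin{equation}\label{eq:main}
\begin{aligned}
\dot\theta&=\diag(R^2-\theta_j^2)\sum_{i,a}\mu_i
\bigl(r_{i,a}+\varphi_{i,a}\cdot w-\tau\log\pi_\theta(a\mid i)\bigr)
\nabla_\theta\pi_\theta(a\mid i),\\
\dot w&=\sum_{i,a}\mu_i\pi_\theta(a\mid i)
(r_{i,a}-\varphi_{i,a}\cdot w)\varphi_{i,a}-\lambda_cw,\\
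\delta\dot\mu&=Q_\theta^*\mu .
\end{aligned}
\end{equation}
The phase space is $X:=\Theta\times\R^m\times\Delta_N$. Its metric $d_X$ is the
sum of the Euclidean distances in $\theta$ and $w$ and the $\ell^1$-distance in
$\mu$.

\begin{assumption}\label{ass:gen}
Each $Q_\theta$ is a Markov generator, and
$\|Q_\theta^*-Q_{\bar\theta}^*\|_{1\to1}\leq L_Q|\theta-\bar\theta|$ on
$\Theta$.
\end{assumption}

\begin{assumption}\label{ass:path}
There are $\Cp\geq1$ and $\gamma>0$ such that, for every measurable path
$\theta(\cdot)$ in $\Theta$, every $\cZ$-valued solution of
$\delta\dot\xi=Q_{\theta(t)}^*\xi$ satisfies
\[
|\xi(t)|_1\leq\Cp\,e^{-\gamma(t-s)/\delta}|\xi(s)|_1\qquad(s\leq t).
\]
\end{assumption}

These are Assumptions 1 and 7 of \cite{P}. By \cite[Theorem 2]{P}, Assumption
\ref{ass:gen} implies that \eqref{eq:main} generates a semiflow on $X$ with a
compact global attractor
\[
\cA_\delta\subset Y\times\Delta_N,\qquad
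Y:=\Theta\times\bigl\{|w|\leq\max(1,2B^2/\lambda_c)\bigr\}.
\]
As usual, $\cA_\delta$ is the union of the bounded complete trajectories. We
write $\dim_H\leq\dim_B$ for Hausdorff and upper box-counting dimension.

Put $z:=(\theta,w)$ and $n:=d+m$. The first two equations have the form
$\dot z=F(z)\mu:=\sum_i\mu_iF_i(z)$. There is a number $L$, depending only on
the learner constants, that bounds the norm and the Lipschitz constant of every
$F_i$ on $Y$. Measuring time in units of $T=\delta/\gamma$, we obtain
\begin{equation}\label{eq:norm}
\dot z=TF(z)\mu,\qquad \dot\mu=\sQ(z)\mu,\qquad \sQ(z):=\gamma^{-1}Q_\theta^* .
\end{equation}
The map $\sQ$ has Lipschitz constant $\kappa=L_Q/\gamma$, and the pathwise
mixing rate is now one. We use this time scale from here on.

\section{Dimension of the attractor}

The confinement factor preserves each face of $\Theta$. This alone prevents the
attractor from being very small.

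\begin{proposition}\label{prop:box}
Under Assumption \ref{ass:gen}, the projection of $\cA_\delta$ to the actor
coordinate is all of $\Theta$. In particular, $\dim_H\cA_\delta\geq d$.
\end{proposition}

\begin{proof}
Fix $w(0)$ and $\mu(0)$. The continuous map $\theta(0)\mapsto\theta(t)$ sends
each face of $\Theta$ into itself, so it is onto by the Poincar\'e--Miranda
theorem. Let $t\to\infty$ and use the attraction and compactness of
$\cA_\delta$.
\end{proof}

\begin{remark}
In the two-state example of \cite[Section 6]{P}, the attractor is reported to
be numerically a single point. That point is the interior equilibrium. The
global attractor also contains an equilibrium over each of $\theta=\pm1$, and a
point over every intermediate value.
\end{remark}

For the upper bound, we encode each trajectory by a sequence of messages. From
these an observer recovers the state at time $t$ with error $O(e^{-t/2})$.
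Counting the short message sequences then bounds the packing numbers of the
attractor.

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{ass:gen} and \ref{ass:path},
\[
\dim_B\cA_\delta\leq
2000\,(d+m)\max\bigl\{1,\ LT,\ (\Cp LT\kappa)^{2/3}\bigr\}.
\]
\end{theorem}

\begin{proof}
Extend $F_i$ and $\sQ$ to $\R^n$ by composing with the nearest-point projection
onto the convex set $Y$. This preserves their bounds and Lipschitz constants.
Write $C:=\Cp$ and set
\[
D:=\max\{4,\,16LT,\,8(CLT\kappa)^{2/3}\},\qquad
\epsilon_0:=\min\Bigl\{1,\frac1{500\kappa}\Bigr\},\qquad
\epsilon(t):=\epsilon_0e^{-t/2}.
\]
Choose a finite $\epsilon_0/(12C)$-net $\mathcal N$ of $\cA_\delta$. Its
cardinality may depend on $N$.

\emph{Step 1: the observer.}
Take a Poisson process of rate $D$ with independent marks $\ell\geq1$, where
$\mathbb P(\ell=k)=2^{-k}$. Fix a trajectory $x=(z,\mu)$ on $\cA_\delta$. The
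observer $\hat x=(\hat z,\hat\mu)\in\R^n\times\R^N$ starts at a point of
$\mathcal N$ nearest to $x(0)$ and solves \eqref{eq:norm} between Poisson
times. Put
\[
u:=z-\hat z,\qquad \eta:=\mu-\hat\mu .
\]

At a Poisson time $s$, let $[u]_k$ denote $u(s-)$ rounded down, coordinatewise,
to the grid $2^{-k}n^{-1/2}\epsilon(s)\Z^n$. Both $|u(s-)-[u]_k|$ and, for
$k\geq1$, $|[u]_k-[u]_{k-1}|$ are at most $2^{-k}\epsilon(s)$. If the mark is
$\ell$, the \emph{message} is the integer vector
\[
j:=\bigl\lfloor2^\ell\sqrt n\,u(s-)/\epsilon(s)\bigr\rfloor .
\]
It determines $[u]_k$ for all $k\leq\ell$. Using the values just before the
jump, the observer forms
\[
E_\ell:=\sQ(\hat z+[u]_0)-\sQ(\hat z)
+2^\ell\bigl(\sQ(\hat z+[u]_\ell)-\sQ(\hat z+[u]_{\ell-1})\bigr)
\]
and jumps to $(\hat z+[u]_0,\ \hat\mu+D^{-1}E_\ell\hat\mu)$. Telescoping and the
Lipschitz bound give
\begin{equation}\label{eq:unbiased}
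\sum_{\ell\geq1}2^{-\ell}E_\ell=\sQ(z)-\sQ(\hat z),\qquad
\|E_\ell\|_{1\to1}\leq\kappa(|u|+2\epsilon).
\end{equation}
The vector $\hat\mu$ may acquire negative entries, but its sum stays equal to
one, so $\eta\in\cZ$. Let $\sigma:=\inf\{t:|\eta(t)|_1\geq1\}$. Before $\sigma$
we have $|\hat\mu|_1\leq2$. Also $|u|\leq2\epsilon_0+3LTt$ on
$[0,t\wedge\sigma]$, so the expectations below are finite.

\emph{Step 2: cancellation in the population error.}
By \eqref{eq:unbiased}, the process
\[
M_t:=\sum_{s\leq t\wedge\sigma}D^{-1}E_\ell\hat\mu(s-)
-\int_0^{t\wedge\sigma}\bigl(\sQ(z)-\sQ(\hat z)\bigr)\hat\mu\,ds,
\]
where the sum runs over Poisson times, is a compensated Poisson integral with
values in $\cZ$. Up to time $\sigma$ we have $d\eta=\sQ(z)\eta\,dt-dM$. Let
$U(t,s)$ be the propagator of $\sQ(z(\cdot))$. It is deterministic, because it
is taken along the true trajectory. Define
\begin{equation}\label{eq:duhamel}
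\tilde\eta(t):=U(t,0)\eta(0)-\int_0^tU(t,s)\,dM_s .
\end{equation}
Then $\tilde\eta(t)=\eta(t)$ for $t\leq\sigma$.

Put $V(t):=\E[|u(t)|^2;\,t<\sigma]$ and $W(t):=\E|F(z(t))\tilde\eta(t)|^2$. Fix
$t_1>0$ and let $V_*:=\sup_{t\leq t_1}V(t)/\epsilon(t)^2$. The operator
$F(z(t))U(t,s)$ maps $(\cZ,|\cdot|_1)$ into Euclidean $\R^n$ with norm at most
$LCe^{-(t-s)}$. The isometry for compensated Poisson integrals and
\eqref{eq:unbiased} therefore give, for $t\leq t_1$,
\begin{equation}\label{eq:W}
\begin{aligned}
W(t)&\leq L^2C^2\Bigl(e^{-2t}|\eta(0)|_1^2+\frac{4\kappa^2}{D}
\int_0^te^{-2(t-s)}\bigl(2V(s)+8\epsilon(s)^2\bigr)\,ds\Bigr)\\
&\leq L^2\Bigl(\frac1{144}+\frac{8C^2\kappa^2}{D}(V_*+4)\Bigr)\epsilon(t)^2 .
\end{aligned}
\end{equation}

\emph{Step 3: the learner error.}
Between jumps, $\dot u=TF(z)\eta+T(F(z)-F(\hat z))\hat\mu$. Hence, before
$\sigma$,
\[
\frac d{dt}|u|^2\leq4LT|u|^2+2T|u|\,|F(z)\eta|
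\leq\frac D2|u|^2+\frac{4T^2}{D}|F(z)\eta|^2 .
\]
Jumps occur at rate $D$ and leave $|u|\leq\epsilon$. The compensation formula,
applied to $e^{Dt/2}|u(t)|^2$ stopped at $\sigma$, yields
\[
V(t)\leq e^{-Dt/2}|u(0)|^2+\int_0^te^{-D(t-s)/2}
\Bigl(D\epsilon(s)^2+\frac{4T^2}{D}W(s)\Bigr)ds .
\]
Since $D\geq4$, we have
$\int_0^te^{-D(t-s)/2}\epsilon(s)^2ds\leq4\epsilon(t)^2/D$. Inserting
\eqref{eq:W} and using the definition of $D$, we get
\[
V_*\leq5+\frac{128\,(CLT\kappa)^2}{D^3}(V_*+4)\leq5+\frac{V_*+4}{4}.
\]
Thus $V_*\leq8$ for every $t_1$, and
\begin{equation}\label{eq:first}
\E[|u(t)|;\,t<\sigma]\leq3\epsilon(t)\qquad(t\geq0).
\end{equation}

By \eqref{eq:unbiased} and \eqref{eq:first}, the expected $\ell^1$-variation
measure of $M$ is at most $20\kappa\epsilon(s)\,ds$. Each $U(t,s)$ is
nonexpansive in $\ell^1$. So \eqref{eq:duhamel} and Markov's inequality give
\[
\mathbb P(\sigma<\infty)\leq|\eta(0)|_1+40\kappa\epsilon_0<\tfrac16 .
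\]
Assumption \ref{ass:path} and \eqref{eq:duhamel} also give
$\E|\tilde\eta(t)|_1\leq(1+40C\kappa)\epsilon(t)$. With $C_1:=6+40C\kappa$, we
conclude that
\[
\E\bigl[d_X(x(t),\hat x(t));\,t<\sigma\bigr]\leq C_1\epsilon(t).
\]

\emph{Step 4: counting messages.}
Give a message $j$ the cost $c(j):=\sum_{i=1}^n\log\bigl(3(1+|j_i|)^2\bigr)$,
so that $\sum_{j\in\Z^n}e^{-c(j)}\leq1$. Since
$1+|j_i|\leq2^\ell(1+\sqrt n\,|u_i|/\epsilon)$,
\[
c(j)\leq n\bigl(\log3+2\ell\log2+2|u|/\epsilon\bigr).
\]
By \eqref{eq:first} and $\E\ell=2$, the expected total cost up to
$t\wedge\sigma$ is at most $10nDt$. Call the encoding \emph{successful} at time
$t$ if $\sigma>t$, the total cost is at most $60nDt$, and
$d_X(x(t),\hat x(t))\leq6C_1\epsilon(t)$. This has probability at least $1/2$.

Let $P\subset\cA_\delta$ be a finite set with pairwise distances greater than
$12C_1\epsilon(t)$. By invariance, each of its points is $x(t)$ for a
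trajectory on $\cA_\delta$. Encode all these trajectories with the same marked
Poisson process. For some realization, at least half of the encodings are
successful, and these have distinct values of $\hat x(t)$.

For that realization, $\hat x(t)$ is determined by the starting point in
$\mathcal N$ and a sequence of messages of a fixed length. The numbers
$e^{-\mathrm{cost}}$ of all such sequences sum to at most one, so at most
$e^{60nDt}$ sequences cost $60nDt$ or less. Hence
$|P|\leq2|\mathcal N|e^{60nDt}$. Letting $t\to\infty$ gives
$\dim_B\cA_\delta\leq120nD$, which implies the claim.
\end{proof}

\section{A strongly responsive population}

We now show that the exponent $2/3$ cannot be lowered. In the example, users
are continually replaced, the policy influences which newcomers arrive, and a
user's reward depends on the time since arrival. We first describe three
ingredients that will be used again later.

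\emph{Types.} A state has \emph{type} $(j,\psi,\rho)$ if its first action has
reward $\rho$ and actor feature $\psi$ times the $j$th coordinate vector, while
all its other rewards and features vanish. Put
\[
p_\psi(x):=\frac{e^{\psi x/\tau}}{e^{\psi x/\tau}+K-1},\qquad
g_\psi(x):=(R^2-x^2)p_\psi'(x).
\]
For $\psi>0$, the function $g_\psi$ is positive on $(-R,R)$. By
\eqref{eq:main}, a state $i$ of this type contributes
\begin{equation}\label{eq:type}
T\mu_i\,g_\psi(\theta_j)(\rho-\psi\theta_j)
\end{equation}
to $\dot\theta_j$ and nothing to the other actor coordinates. There is also an
\emph{idle} state, whose rewards and features are all zero. We restrict to the
invariant set on which $w$ and all unused actor coordinates vanish.

\emph{Renewal.} Every state jumps at rate one to a state drawn from a law
$\sfp(\theta)$. Further transitions have a fixed generator $H$. Thus
\[
\sQ\xi=\Bigl(\sum_i\xi_i\Bigr)\sfp(\theta)-\xi+H^*\xi .
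\]
On $\cZ$ the propagator is $e^{-t}e^{tH^*}$, so Assumption \ref{ass:path} holds
with $\Cp=1$. The Lipschitz constant of $\sQ$ is that of $\sfp$ in $\ell^1$. We
specify $\sfp$ on the other states and give the remaining probability to the
idle state.

\emph{Delay lines.} Choose an actor coordinate $j$, a center $x_0\in(-R,R)$, a
number $\kappa'>0$, a continuous \emph{profile} $h:(0,\infty)\to[-1,1]$, and a
smooth \emph{gate} $\chi:[-R,R]\to[0,1]$. For a large integer $v$, add states
$(i,\pm)$ of types $(j,1,x_0\pm h(i/v))$, where $1\leq i\leq v^2$. Under $H$,
the state $(i,\pm)$ moves to $(i+1,\pm)$ at rate $v$, and the last two states
move to the idle state at the same rate. Newcomers enter only at $(1,\pm)$,
with probabilities
\begin{equation}\label{eq:entry}
\sfp_\pm(\theta):=\frac1{2v}
\Bigl(1\pm\chi(\theta_1)\sin\bigl(v\kappa'(\theta_j-x_0)\bigr)\Bigr).
\end{equation}
This adds at most $\kappa'+\|\chi'\|_\infty/v$ to the Lipschitz constant.

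The sums $\mu_{i,+}+\mu_{i,-}$ evolve independently of $\theta$. We place them
at their equilibrium, which is positive and has total mass $m_v\leq1/v$. In
terms of $\xi_i:=\mu_{i,+}-\mu_{i,-}$, the line contributes
\begin{equation}\label{eq:line}
Tg_1(\theta_j)\Bigl(\sum_ih(i/v)\xi_i-m_v(\theta_j-x_0)\Bigr)
\end{equation}
to $\dot\theta_j$. The vector $\xi$ solves a stable linear system with input
$\sfp_+-\sfp_-$. Its linearized input at $\theta_j=x_0$ is
$\kappa'\chi(\theta_1)u$, where $u=\theta_j-x_0$. The impulse response of
$\sum_ih(i/v)\xi_i$ is
\begin{equation}\label{eq:kernel}
k_v(s)=e^{-s}\sum_{i=1}^{v^2}h(i/v)\,e^{-vs}\frac{(vs)^{i-1}}{(i-1)!},
\qquad k_v\longrightarrow e^{-s}h(s)\ \text{ in }L^1(0,\infty).
\end{equation}
The convergence follows from the law of large numbers for Poisson variables and
dominated convergence.

We will use the unstable manifold theorem in the following form \cite{HPS}. If
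a fixed point of a smooth local diffeomorphism has $q$ eigenvalues of modulus
greater than one, then the backward orbits of all points of some
$q$-dimensional $C^1$ disc converge to it. Eigenvalues on the unit circle are
allowed. In our examples these points lie on bounded complete trajectories in
$X$, so $\dim_H\cA_\delta\geq q$.

\begin{theorem}\label{thm:strong}
Let $B\geq1$. There is $c>0$, depending only on $K,R,\tau$, with the following
property. For all $T,\kappa>0$, some system with a smooth generator family
satisfies Assumptions \ref{ass:gen} and \ref{ass:path} with these parameters
and $\Cp=1$, and has
\[
\dim_H\cA_\delta\geq c\,(T\kappa)^{2/3}.
\]
\end{theorem}

\begin{proof}
By Proposition \ref{prop:box}, we may assume that $\Lambda:=g_1(0)T\kappa$ is
large. Use one delay line with $j=1$, $x_0=0$, $\chi=1$, $\kappa'=\kappa$, and
\[
h(s):=\cos(\Omega\log s),\qquad
\Omega:=\bigl(e^{-5}\sqrt{\pi/2}\,\Lambda\bigr)^{2/3}.
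\]
The system for $(\theta_1,\xi)$ has an equilibrium at zero. A number $\lambda$
with $\re\lambda>0$ is an eigenvalue of its linearization if
\[
\lambda+Tg_1(0)m_v=\Lambda\int_0^\infty e^{-\lambda s}k_v(s)\,ds .
\]
Put $\zeta:=\lambda+1$. By \eqref{eq:kernel}, as $v\to\infty$ this equation
converges, uniformly on $\re\zeta\geq1$, to an equation equivalent to
\begin{equation}\label{eq:char}
\zeta(\zeta-1)=\frac\Lambda2\Bigl(\Gamma(1+i\Omega)\zeta^{-i\Omega}
+\Gamma(1-i\Omega)\zeta^{i\Omega}\Bigr).
\end{equation}
By Hurwitz's theorem, it suffices to find $\Omega/7$ distinct roots of
\eqref{eq:char} with $\re\zeta>1$.

Substitute $\zeta=i\Omega e^{-ix/\Omega}$, with $x$ in the rectangle
$2\leq\re x\leq6$, $-1\leq\im x\leq\Omega+1$. For large $\Omega$, this
substitution is injective and
$\re\zeta=\Omega e^{\im x/\Omega}\sin(\re x/\Omega)>1$. Set
\[
A:=\frac\Lambda2\Gamma(1+i\Omega)\,\Omega^{-i\Omega}e^{\pi\Omega/2}.
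\]
The identity $|\Gamma(1+i\Omega)|^2=\pi\Omega/\sinh\pi\Omega$ and the choice of
$\Omega$ give $|A|=e^5\Omega^2(1+o(1))$. Equation \eqref{eq:char} becomes
\[
e^{x(1-2i/\Omega)}\bigl(1-\zeta^{-1}\bigr)
=-\Omega^{-2}\bigl(A+\overline A\,e^{2x-\pi\Omega}\bigr).
\]
Put $y:=x(1-2i/\Omega)$ and $\alpha:=\arg(-A)$. On the rectangle,
$\re y=\re x+2\im x/\Omega$ is bounded. The equation therefore has the form
\[
e^y-e^{5+i\alpha}=o(1),
\]
with a holomorphic error that is uniformly small as $\Omega\to\infty$.

The left side vanishes at $y_k:=5+i(\alpha+2\pi k)$. The imaginary parts of the
corresponding points $x_k$ have spacing $2\pi/(1+4/\Omega^2)$. Hence at least
$\Omega/7$ of them satisfy $0\leq\im x_k\leq\Omega$, and these have
$3\leq\re x_k\leq5$. Their discs $|y-y_k|\leq1/2$ are disjoint and lie in the
rectangle. Rouch\'e's theorem gives a root in each disc.
\end{proof}

\section{A slow population}

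For fixed $\kappa$, the preceding construction gives only order $T^{2/3}$. To
reach order $T$ we use two actor coordinates. The first acts as a clock. The
second amplifies perturbations by $e^{cT}$ in one half of each cycle and
contracts them in the other half. A delay line reads the amplified signal and
returns it, many cycles later, just before another amplification. The gain
compensates for forgetting over order $T$ cycles, and each stored cycle
supplies an unstable direction.

Put $\vartheta(t):=\frac R2\cos t$. Fix a smooth gate $\chi$ with $\chi(R/2)=1$
and $\chi(x)=0$ for $x\leq\frac R2\cos\frac12$. Fix a smooth $h_0:\R\to[0,1]$
with $h_0(0)=1$ and support in $[-\frac12,\frac12]$. For an integer $J\geq0$,
let $h_J(s):=h_0(s-(2J+1)\pi)$. We begin with the linear problem.

\begin{lemma}\label{lem:floquet}
There is $c_*>0$, depending only on $\chi(\vartheta(\cdot))$ and $h_0$, such
that the following holds. Let $S,\Lambda>0$ and $\iota\in\{0,1\}$ satisfy
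$c_*\Lambda e^{S-2\pi\iota J}>2$, and put
\[
k(t,s):=\Lambda e^{-\iota(t-s)}h_J(t-s)\chi(\vartheta(s)).
\]
Let $a_v(t)$ and $k_v(t,s)$ be continuous and invariant under a simultaneous
shift of their arguments by $2\pi$. Suppose that
\[
\|a_v\|_\infty+\sup_t\int_{-\infty}^t|k_v(t,s)-k(t,s)|\,ds\longrightarrow0 .
\]
Then, for large $v$, there are $J+1$ distinct numbers $\zeta$ with $|\zeta|>1$
for which
\begin{equation}\label{eq:floquet}
\dot u=-\bigl(S\sin t+a_v(t)\bigr)u+\int_{-\infty}^tk_v(t,s)u(s)\,ds
\end{equation}
has a nonzero solution satisfying $u(t+2\pi)=\zeta u(t)$.
\end{lemma}

\begin{proof}
First replace $(a_v,k_v)$ by $(0,k)$ and write $u=e^{S\cos t}y$. The kernel
vanishes unless $|s-2\pi l|\leq\frac12$ and $|t-2\pi(l+J)-\pi|\leq1$ for some
integer $l$. Thus $y$ has a constant value $y_l$ on $|t-2\pi l|\leq\pi-1$.
Integrating across the remaining intervals gives
\[
y_{l+1}-y_l=\beta y_{l-J},\qquad
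\beta:=\int_{\pi-1}^{\pi+1}\!\int_{-1/2}^{1/2}
k(t+2\pi J,s)\,e^{S(\cos s-\cos t)}\,ds\,dt .
\]
Conversely, each sequence satisfying this recurrence determines a solution.
Since $\cos\frac12+\cos1>1$, we have
\[
\beta\geq c_*\Lambda e^{S-2\pi\iota J}>2,\qquad
c_*:=e^{-\pi-1/2}\int_\R h_0\int_{-1/2}^{1/2}\chi(\vartheta(s))\,ds .
\]
The multipliers are exactly the roots of $\zeta^J(\zeta-1)=\beta$. None lies in
the closed unit disc, because $\beta>2$. All are simple, because the critical
points of the polynomial lie in that disc.

For $\re\lambda>0$, substitute $u=e^{\lambda t+S\cos t}\phi(t)$ in
\eqref{eq:floquet}, with $\phi$ periodic. The equation becomes
$\phi=\mathcal K_v(\lambda)\phi$, where
\[
\mathcal K_v(\lambda)\phi:=(\partial_t+\lambda)^{-1}
\Bigl(-a_v\phi+\int_{-\infty}^tk_v(t,s)
e^{-\lambda(t-s)+S(\cos s-\cos t)}\phi(s)\,ds\Bigr).
\]
These are compact operators on $C(\R/2\pi\Z)$ and are holomorphic in $\lambda$.
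They converge in norm, locally uniformly in $\lambda$, to the operator
$\mathcal K(\lambda)$ associated with $(0,k)$. By the first part,
$I-\mathcal K(\lambda)$ is singular exactly when $e^{2\pi\lambda}$ is one of
the $J+1$ roots.

Take a small closed disc centered at one such point $\lambda_0$ and containing
no other. Suppose that $I-\mathcal K_v$ were invertible throughout the disc for
infinitely many $v$. The inverses would be uniformly bounded on the boundary
for large $v$, and hence at $\lambda_0$ by the maximum principle. Then
$I-\mathcal K(\lambda_0)$ would be injective, a contradiction. So the disc
contains a singular point for all large $v$, and compactness supplies a nonzero
$\phi$. Apply this to one sufficiently small disc for each root.
\end{proof}

\begin{theorem}\label{thm:slow}
There are $B_0,c>0$, depending only on $K,R,\tau$, with the following property.
If $d\geq2$ and $B\geq B_0$, then for all $T,\kappa>0$ some system with a
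smooth generator family satisfies Assumptions \ref{ass:gen} and \ref{ass:path}
with these parameters and $\Cp=1$, and has
\[
\dim_H\cA_\delta\geq c\,T\min\{1,\kappa\}.
\]
\end{theorem}

\begin{proof}
Put $\nu:=\min\{1,\kappa\}/10$ and $S:=\nu T$. By Proposition \ref{prop:box}, we
may assume $S\geq S_0$, where $S_0\geq1$ is a constant chosen below.

\emph{Step 1: producing periodic signals.}
Suppose for the moment that $\theta_1=\vartheta(t)$. Consider a signal
\begin{equation}\label{eq:signal}
f(t)=\alpha_0(\vartheta(t))+\frac d{dt}\alpha_1(\vartheta(t)),
\end{equation}
where $\alpha_0,\alpha_1$ are smooth on $[-R,R]$. The operator
$\mathcal L:=(R^2/4-x^2)\partial_x^2-x\partial_x$ satisfies
$\frac{d^2}{dt^2}\phi(\vartheta)=(\mathcal L\phi)(\vartheta)$. For $k=1,2$,
define
\[
\phi_1:=-\alpha_0-2\alpha_1,\qquad \phi_2:=\alpha_0+\alpha_1,\qquad
q_k:=(k^2-\mathcal L)\phi_k,\qquad
y_k:=\Bigl(k-\frac d{dt}\Bigr)\phi_k(\vartheta).
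\]
Then $\dot y_k=-ky_k+q_k(\vartheta)$ and $y_1+y_2=f$.

Take $\rho\geq1+4\max_k\|q_k\|_{C^1}$. A \emph{block} with data
$(j,\psi,x_0,f)$ consists of four states, indexed by $k\in\{1,2\}$ and a sign,
of types $(j,\psi,\psi x_0\pm\rho)$. Their renewal probabilities are
\[
\frac{k\nu}4\pm\frac{\nu\,q_k(\theta_1)}{2\rho}.
\]
Under $H$, the two states with $k=2$ move to the idle state at rate one. The
masses then have the periodic solution $\nu/4\pm\nu y_k/(2\rho)$, which is
positive because $|y_k|\leq\|q_k\|_\infty$. By \eqref{eq:type}, the block
contributes
\begin{equation}\label{eq:block}
S\,g_\psi(\theta_j)\bigl(f(t)-\psi(\theta_j-x_0)\bigr)
\end{equation}
to $\dot\theta_j$. It uses renewal probability $3\nu/2$ and adds at most
$\nu/2$ to the Lipschitz constant.

\emph{Step 2: the clock and the amplifier.}
Choose a smooth $\Psi$ with $\Psi'=1/g_1$ on $[-R/2,R/2]$. Use a block with
data $(1,1,0,f)$, where $f=\vartheta+S^{-1}\frac d{dt}\Psi(\vartheta)$. At
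$\theta_1=\vartheta$, expression \eqref{eq:block} equals $\dot\vartheta$. No
other state will act on $\theta_1$. Thus $\theta_1=\vartheta(t)$, together with
the periodic block masses, is an exact solution.

The ratio $g_1/g_2=p_1'/p_2'$ is real analytic and nonconstant. Choose
$x_0\in(-R,R)$ at which $g_1g_2'-g_2g_1'\neq0$, and define $f_1,f_2$ by
\[
\sum_{\psi=1}^2g_\psi(x_0)f_\psi(t)=0,\qquad
\sum_{\psi=1}^2g_\psi'(x_0)f_\psi(t)=\sum_{\psi=1}^2\psi g_\psi(x_0)-\sin t .
\]
Both are affine functions of $\sin t$, so they have the form \eqref{eq:signal}.
Add the two blocks $(2,\psi,x_0,f_\psi)$. Their total contribution to
$\dot\theta_2$ vanishes at $\theta_2=x_0$ and has derivative $-S\sin t$ there.

Since $S\geq1$, one value of $\rho$, depending only on $K,R,\tau$, serves for
all three blocks. Set $B_0:=2R+\rho+2$.

\emph{Step 3: the delayed feedback.}
Add a delay line with $j=2$, center $x_0$, gate $\chi$, $\kappa'=\nu$, and
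profile $h_J$, where $J:=\lfloor S/(2\pi)\rfloor$. For large $v$, the idle
state receives renewal probability at least $1/2$, and the total Lipschitz
constant is at most $4\nu\leq\kappa$.

Keep $\theta_1$ and the blocks on their periodic solution. Then
$(\theta_2,\xi)$ solves a smooth $2\pi$-periodic system with the solution
$(x_0,0)$. By \eqref{eq:line} and \eqref{eq:kernel}, eliminating $\xi$ from its
linearization gives \eqref{eq:floquet} with
\[
\Lambda=g_1(x_0)S,\qquad a_v=Tg_1(x_0)m_v,\qquad
k_v(t,s)=\Lambda k_v(t-s)\chi(\vartheta(s)).
\]
The hypotheses of Lemma \ref{lem:floquet} hold with $\iota=1$, provided
$c_*g_1(x_0)S_0>2$.

Each solution $u$ from the lemma decays exponentially as $t\to-\infty$. It
therefore determines $\xi$ by variation of constants from $-\infty$, and
$(u,\xi)$ is a Floquet solution with the same multiplier. The period map has at
least $J+1$ eigenvalues outside the unit circle. Hence
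$\dim_H\cA_\delta\geq J+1\geq S/(2\pi)$.
\end{proof}

Fix the learner constants and $\Cp\geq1$. Let $\mathfrak D(T,\kappa)$ be the
supremum of the dimension of $\cA_\delta$ over all $N$ and all systems
satisfying Assumptions \ref{ass:gen} and \ref{ass:path} with parameters
$T,\kappa$. Either Hausdorff or box-counting dimension may be used.

\begin{corollary}\label{cor:sharp}
Let $d\geq2$ and $B\geq B_0$. There are $c,C>0$ such that, for all
$T,\kappa>0$,
\[
c\bigl(1+T\min\{1,\kappa\}+(T\kappa)^{2/3}\bigr)
\leq\mathfrak D(T,\kappa)\leq
C\bigl(1+T+(T\kappa)^{2/3}\bigr).
\]
In particular, $\mathfrak D(T,\kappa)\asymp1+T+(T\kappa)^{2/3}$ uniformly for
$T>0$ and $\kappa\geq1$.
\end{corollary}

\begin{proof}
Combine Proposition \ref{prop:box} with Theorems \ref{thm:upper},
\ref{thm:strong} and \ref{thm:slow}.
\end{proof}

\section{Mixing under a fixed policy}

The invariant law in \cite{P} is constructed under the weaker hypothesis
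\begin{equation}\label{eq:frozen}
|e^{tQ_\theta^*}\xi|_1\leq C_{\mathrm{mix}}e^{-\gamma_{\mathrm{mix}}t}|\xi|_1
\qquad(\theta\in\Theta,\ \xi\in\cZ,\ t\geq0).
\end{equation}
It is natural to hope that this also controls the dimension. It does not,
because a moving policy can protect a cohort that every fixed policy would soon
remove.

\begin{theorem}\label{thm:frozen}
Let $d\geq2$ and $B\geq B_0$. There are fixed values of
$\delta,L_Q,C_{\mathrm{mix}},\gamma_{\mathrm{mix}}$ such that
$\dim_H\cA_\delta$ is unbounded over the systems satisfying Assumption
\ref{ass:gen} and \eqref{eq:frozen} with these constants.
\end{theorem}

\begin{proof}
Take $\nu=1/10$, $S=S_0$ and $T=S/\nu$ in the proof of Theorem \ref{thm:slow},
but let $J$ be arbitrary. Set $\delta:=2T$ and measure time in units of
$\delta$. Let $Q_\theta$ generate three independent chains.

The first is the renewal chain consisting of an idle state and the three
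blocks. The second is a fair coin, resampled at rate one. The third consists of
another idle state and the delay line from Step 3, modified as follows. Its
length is $\lceil vb\rceil$, where $b:=(2J+2)\pi$. There is no renewal. Entry
occurs only from its idle state, at the rates \eqref{eq:entry}. Besides
advancing at rate $v$, the state $(i,\pm)$ returns to the idle state at rate
\[
\omega\bigl(\theta_1-\vartheta(i/v)\bigr).
\]
Here $\omega:\R\to[0,1]$ is a fixed smooth function that vanishes on
$[-R/4,R/4]$ and equals one outside $[-R/3,R/3]$.

A product state has the type of its first component if the coin shows heads,
and that of its third component otherwise. Product laws with a fair coin form
an invariant set. On it, the first and third chains each act on the actor with
the factor $\delta/2=T$, as before. The Lipschitz constant of $Q_\theta$ is
bounded independently of $J$ and $v$.

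\emph{Frozen mixing.}
Fix $\theta$. The inequality $|\theta_1-\vartheta(a)|\geq R/2$ holds at $a=0$
or at $a=\pi$, and $|\dot\vartheta|\leq R/2$. Hence
$\int\omega(\theta_1-\vartheta(a))\,da\geq2/3$ over every interval of length
$2\pi$. For large $v$, the position $i/v$ advances at approximately unit speed,
uniformly in the starting position. So, from any state, the third chain reaches
its idle state by time $2\pi+1$ with probability at least $1/3$, either by
removal or by finishing the line. It leaves that state at rate $1/v$.

At time $2\pi+1$, the first chain is idle with probability at least $1/3$, and
the coin shows heads with probability at least $1/3$, whatever their initial
states. Thus one product state is occupied at that time with probability at
least an absolute positive constant. Doeblin's contraction gives
\eqref{eq:frozen} with absolute constants.

\emph{Unstable directions.}
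Along $\theta_1=\vartheta(t)$, the third chain's idle mass $\mu_0$ and the sums
$\mu_{i,+}+\mu_{i,-}$ solve the forward equation of an irreducible periodic
chain, independently of $\theta_2$. Choose its positive periodic solution. The
total mass on the line is at most the entry rate times the mean transit time,
hence at most $(b+1)/v$.

The linearization for $(\theta_2,\xi)$ again reduces to \eqref{eq:floquet}, now
with $a_v=Tg_1(x_0)(1-\mu_0)\to0$ and
\[
k_v(t,s)=\Lambda\mu_0(s)\chi(\vartheta(s))\,
\E\Bigl[h_J(I_{t-s}/v)\exp\Bigl(-\int_s^t
\omega\bigl(\vartheta(r)-\vartheta(I_{r-s}/v)\bigr)\,dr\Bigr)\Bigr].
\]
Here $I-1$ is a Poisson process of rate $v$. The end of the line plays no role
in this formula, because $h_J$ vanishes on $[b-2,\infty)$.

If $\chi(\vartheta(s))\neq0$, then $s$ is within $1/2$ of $2\pi\Z$. It follows
that $|\vartheta(r)-\vartheta(r-s)|\leq R/4$, and so
$\omega(\vartheta(r)-\vartheta(r-s))=0$, for every $r$. Since $I_a/v\to a$
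uniformly on $[0,b]$ in probability,
\[
k_v(t,s)\longrightarrow\Lambda h_J(t-s)\chi(\vartheta(s))
\]
uniformly for $0\leq t-s\leq b$. The integral of $|k_v|$ over $t-s\geq b$ is at
most $\Lambda\int_b^\infty\mathbb P(I_a/v\leq b-2)\,da$, which tends to zero.

Lemma \ref{lem:floquet} now applies with $\iota=0$, and its condition
$c_*\Lambda e^S>2$ does not involve $J$. As in Theorem \ref{thm:slow}, taking
$v$ large gives $\dim_H\cA_\delta\geq J+1$.
\end{proof}

\section{Discussion}

Refining a population model into more segments cannot increase its long-run
complexity beyond a limit set by pathwise memory and sensitivity. For
$\kappa\geq1$, memory determines the worst case when $\kappa<\sqrt T$, and the
$2/3$ law takes over when $\kappa>\sqrt T$. Almost every linear map into $\R^k$
is injective on a compact set of box-counting dimension less than $k/2$
\cite{SYC}. Consequently, $O(1+T+(T\kappa)^{2/3})$ generic linear measurements
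identify the state on the attractor, however large $N$ is.

Pathwise stability enters \cite{P} as a tool for the fast-slow comparison.
Theorems \ref{thm:upper} and \ref{thm:frozen} give it a second role: its
constants limit the size of the attractor, whereas the frozen mixing constants
do not. The proof of the upper bound uses only that the fields $F_i$ are
uniformly bounded and Lipschitz. It therefore applies to other
finite-dimensional learners driven linearly by the law of a controlled chain.

Some cases remain open. We have not determined the order of
$\mathfrak D(T,\kappa)$ for large $T$ as $\kappa\to0$. For a single actor
parameter, Theorem \ref{thm:strong} matches the upper bound when $T\leq1$ or
$\kappa\geq\sqrt T$, but our construction for the linear term needs two
parameters. Finally, the examples use large jump rates and generators with
large second derivatives, both of which the hypotheses of \cite{P} permit.
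Restricting either quantity may lead to a smaller dimension.

\end{document}
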